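\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{\textbf{Phase I Estimation of the Third Trace of a High-Dimensional Correlation Matrix:\\ A Short Proof of Consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control limits for a high-dimensional process can be corrected for skewness once $\tr(\brho^3)$ is known, where $\brho$ is the in-control correlation matrix. Ebadi, Chenouri and Steiner gave a consistency theorem for an estimator of this trace based on $m$ normal observations of $p$ variables. We present a short, self-contained proof. The estimator is the trace of the cube of a sum of centered projections, and a single coupling makes these projections independent. The proof covers the whole range $p=o(m^2)$, needs traces of $\brho$ only up to order four, and gives a rate. It also shows that the divisor in the estimator must be the number of degrees of freedom, as it is in the model of the original proof. For data centered at the sample mean, the formula with divisor $m$ is consistent exactly when $p^2/m^3\to0$, while the divisor $m-1$ works throughout the range.
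\end{abstract}

\section{Introduction}

A manufacturer may record hundreds of measurements on each item and still have only a few dozen items from which to set up a control chart. The sample covariance matrix then has no inverse. A common remedy is to standardize each variable by its own variance, as Srivastava and Du (2008) did for testing a mean and Ro et al.\ (2015) did for detecting outliers. The correlation matrix $\brho$ enters the resulting statistic through its variance, which involves $\tr(\brho^2)$, and its skewness, which involves $\tr(\brho^3)$. Ebadi et al.\ (2021a, 2021b) used both traces in Cornish--Fisher limits for Phase I and Phase II charts. Theorem 1 of Ebadi et al.\ (2021a), which concerns the estimation of $\tr(\brho^3)$ from the sample correlation matrix $\bR$, is the subject of this paper.

The original proof has two stages. The first follows Srivastava (2005) and finds the mean and variance of a covariance version of the estimator from a list of mixed moments of degree up to six in the entries of a Wishart matrix. The second passes from covariances to correlations by an expansion in the sample variances, whose remainder terms are asserted to vanish. This passage is delicate even for $\tr(\brho^2)$. Jiang and Li (2021) found the corresponding argument of Srivastava and Du (2008) to be incomplete, and devoted most of their proofs to replacing it. El Karoui (2009) and Heiny (2022) compared sample correlation and covariance matrices in operator norm, but their bounds do not directly give the cancellation needed here when $p$ is much larger than $m$. Jiang et al.\ (2025) obtained a central limit theorem that includes the centered third trace in that regime, for $\brho=\bI$. We know of no other proof under the assumptions of Ebadi et al.\ (2021a).

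Our proof centers first and compares afterwards. We write the estimator as $\tr(\bA^3)$, where $\bA$ is a sum of $p$ dependent, centered, rank-one projections. We then show that $\bA$ is close in Frobenius norm to a sum $\bB$ of independent ones, weighted by the eigenvalues of $\brho$. The diagonal terms of $\tr(\bB^3)$ are constants that add up to essentially $\tr(\brho^3)$, and one bound handles all the other terms. No inverse sample variance is expanded, and the only Gaussian moment formula required is the variance of a quadratic form.

The tools themselves are known. Centering the dual Gram matrix goes back to Bai and Yin (1988), and Jiang et al.\ (2025) did so for correlations. The reduction to independent vectors weighted by eigenvalues is used by Srivastava (2005) and Ebadi et al.\ (2021a). The orthogonality argument is that of Hoeffding (1948). Our Lemma~\ref{hermite} is a standard form of the inequality of Gebelein (1941); see also Arcones (1994). The closest use of it that we know is by Zhao (2026), who controlled the sample variances in $\log\det\bR$ in this way. What we add is the coupling of $\bA$ with $\bB$ and the proof that results from it.

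Section 2 states the theorem and determines the effect of estimating the mean. Section 3 checks that effect by an exact calculation, and Section 4 concludes. The whole proof of the theorem is in Appendix A. Appendix B applies the same coupling to $\tr(\brho^2)$.

\section{Proposed Method}

We first treat the estimator whose divisor is the number of degrees of freedom, and then the one whose divisor is the sample size.

\subsection{Charting statistic and parameter estimation}

Let $\mathbf{X}_1,\dots,\mathbf{X}_m$ be independent $N_p(\boldsymbol{\mu},\boldsymbol{\Sigma})$ observations. Let $\mathbf{D}$ be the diagonal part of $\boldsymbol{\Sigma}$, assumed positive, and put
\[
\brho=\mathbf{D}^{-1/2}\boldsymbol{\Sigma}\mathbf{D}^{-1/2},\qquad t_k=\tr(\brho^k).
\]
The chart of Ebadi et al.\ (2021a) signals at observation $i$ if
\[
\frac{(\mathbf{X}_i-\boldsymbol{\mu})'\mathbf{D}^{-1}(\mathbf{X}_i-\boldsymbol{\mu})-p}{\sqrt{2t_2}}
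-\frac{4t_3(z_\alpha^2-1)}{3(2t_2)^{3/2}}>z_\alpha ,
\]
where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. Their theorem on estimating $t_3$ uses two assumptions, whose numbers we retain.

\medskip
\noindent\textbf{Assumption 1} \emph{Each of $t_1/p,\dots,t_6/p$ has a finite positive limit as $p\to\infty$.}

\medskip
\noindent\textbf{Assumption 3} \emph{There is a $\zeta\in(1/2,1]$ such that $p=O(m^{1/\zeta})$.}

\medskip
Let $\mathbf{S}$ be the sample covariance matrix, $\bR$ its correlation matrix, and $n\ge2$ its number of degrees of freedom. Thus $n\mathbf{S}$ is distributed as $\sum_{i=1}^n\mathbf{Y}_i\mathbf{Y}_i'$ for independent $N_p(\mathbf{0},\boldsymbol{\Sigma})$ vectors $\mathbf{Y}_i$. We have $n=m$ when the data are centered at $\boldsymbol{\mu}$, and $n=m-1$ when they are centered at the sample mean (Muirhead 1982, Theorem 3.1.2). For a divisor $k>0$, define
\[
\widehat t_3(k)=\tr(\bR^3)-\frac{3p}{k}\tr(\bR^2)+\frac{2p^3}{k^2}.
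\]

\begin{theorem}\label{main}
Uniformly in $n$, $p$ and $\brho$,
\begin{equation}\label{rate}
\widehat t_3(n)=t_3+O_p\left(\sqrt{\frac{t_2t_4}{n}}+\frac{t_2^{3/2}}{n}\right).
\end{equation}
In particular, under Assumptions 1 and 3, $p^{-1}\widehat t_3(n)\to\lim_{p\to\infty}p^{-1}t_3$ and $\widehat t_3(n)/t_3\to1$ in probability as $m,p\to\infty$.
\end{theorem}

Here $Z=O_p(a)$ uniformly means that $\sup_{n,p,\brho}\Pr(|Z|>Ka)\to0$ as $K\to\infty$. Appendix A proves \eqref{rate}. The last sentence of the theorem follows at once. Indeed, Assumption 1 gives $t_2,t_4=O(p)$, so the error in $p^{-1}\widehat t_3(n)$ is $O_p(n^{-1/2}+p^{1/2}/n)$, and Assumption 3 gives $p=o(n^2)$. The traces $t_5$ and $t_6$ play no part.

\subsection{Finite sample correction}

Ebadi et al.\ (2021a) state their theorem for $\widehat t_3(m)$. Their proof treats the $m$ centered observations as independent, which is the model $n=m$. In that model their theorem is the last sentence of Theorem~\ref{main}, for every $\zeta\in(1/2,1]$. When the sample mean is subtracted, the lost degree of freedom has the following effect.

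\begin{corollary}\label{centered}
Let $n=m-1$. Under Assumptions 1 and 3,
\[
\frac{\widehat t_3(m)}{p}=\frac{t_3}{p}-\frac{p^2}{m^3}+o_p(1).
\]
Hence $\widehat t_3(m)$ is consistent if and only if $p^2/m^3\to0$, which always holds for $\zeta>2/3$.
\end{corollary}

\begin{proof}
Subtracting the two estimators gives
\begin{equation}\label{diff}
\widehat t_3(m)-\widehat t_3(n)=\frac{3p}{mn}\left[\tr(\bR^2)-\frac{p^2}{n}\right]-\frac{p^3}{m^3}\left(1-\frac1{n^2}\right).
\end{equation}
By \eqref{dual}, \eqref{close} and \eqref{moments} in Appendix A, the square bracket is $O_p(t_2)=O_p(p)$. Divide by $p$, and use $p=o(m^2)$ and Theorem~\ref{main}.
\end{proof}

For example, $\brho=\bI_p$ and $p=\lfloor m^{3/2}\rfloor$ satisfy both assumptions with $\zeta=2/3$, yet $p^{-1}\widehat t_3(m)$ tends to $0$ instead of $1$. So the printed statement is false for $\zeta\le2/3$ if it is read with centering at the sample mean. Theorem~\ref{main} and Corollary~\ref{centered} together prove it in every case in which it is true, and show that the divisor $m-1$ repairs the remaining cases.

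\section{Performance evaluation}

The term $-p^2/m^3$ can be confirmed without Appendix A. Let $\brho=\bI_p$ and $n=m-1$. Then $R_{ij}=u_i'u_j$ for independent uniform unit vectors $u_i\in\mathbb{R}^n$, and $\E(u_iu_i')=\bI_n/n$. Consequently,
\[
\E\tr(\bR^2)=p+\frac{p(p-1)}{n},\qquad
\E\tr(\bR^3)=p+\frac{3p(p-1)}{n}+\frac{p(p-1)(p-2)}{n^2},
\]
which give
\[
\frac{\E\widehat t_3(n)}{p}=\frac{(n-1)(n-2)}{n^2},\qquad
\frac{\E\widehat t_3(m)}{p}=\frac{n-1}{n^2}\left(n-2+\frac{3p}{m}-\frac{p^2}{m^2}\right).
\]
The target value is $1$. For $m=100$ and $p=200$ the two means are $0.97$ and $0.99$, so the divisor hardly matters. For $m=100$ and $p=1000$ they are $0.97$ and $0.27$.

\section{Conclusion}

The consistency of the third-trace estimator follows from one coupling and elementary bounds for a sum of independent projections. When the mean is estimated and $p$ is much larger than $m$, we recommend the divisor $m-1$. Like the original theorem, our results concern a normal sample without outliers. They do not cover the reweighted estimators, which are computed from a subset selected by the data.

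\section*{References}
\begin{enumerate}
\item[] Arcones, M. A. 1994. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. {\it Annals of Probability, 22}, 2242--2274.
\item[] Bai, Z. D., Yin, Y. Q. 1988. Convergence to the semicircle law. {\it Annals of Probability, 16}, 863--875.
\item[] Ebadi, M., Chenouri, S., Steiner, S. H. 2021a. Phase I analysis of high-dimensional processes in the presence of outliers. arXiv:2110.13689.
\item[] Ebadi, M., Chenouri, S., Steiner, S. H. 2021b. On monitoring high-dimensional processes with individual observations. arXiv:2110.13696.
\item[] El Karoui, N. 2009. Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. {\it Annals of Applied Probability, 19}, 2362--2405.
\item[] Gebelein, H. 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Zeitschrift f\"ur Angewandte Mathematik und Mechanik, 21}, 364--379.
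\item[] Heiny, J. 2022. Large sample correlation matrices: a comparison theorem and its applications. arXiv:2201.00916.
\item[] Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics, 19}, 293--325.
\item[] Janson, S. 1997. {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item[] Jiang, Q., Zhu, J., Li, Z. 2025. On eigenvalues of a renormalized sample correlation matrix. arXiv:2505.08210.
\item[] Jiang, T., Li, P. 2021. Mean test with fewer observation than dimension and ratio unbiased estimator for correlation matrix. arXiv:2108.06892.
\item[] Muirhead, R. J. 1982. {\it Aspects of Multivariate Statistical Theory}. Wiley.
\item[] Ro, K., Zou, C., Wang, Z., Yin, G. 2015. Outlier detection for high-dimensional data. {\it Biometrika, 102}, 589--599.
\item[] Srivastava, M. S. 2005. Some tests concerning the covariance matrix in high dimensional data. {\it Journal of the Japan Statistical Society, 35}, 251--272.
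\item[] Srivastava, M. S., Du, M. 2008. A test for the mean vector with fewer observations than the dimension. {\it Journal of Multivariate Analysis, 99}, 386--402.
\item[] Zhao, H. 2026. On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.
\end{enumerate}

\appendix
\section*{Appendix A}

This appendix proves \eqref{rate}. We use the Frobenius inner product $\langle\bM,\mathbf{N}\rangle=\tr(\bM'\mathbf{N})$ and its norm $\|\cdot\|$, which satisfies $\|\bM\mathbf{N}\|\le\|\bM\|\,\|\mathbf{N}\|$. For nonzero $w\in\mathbb{R}^n$, put
\[
s(w)=\frac{w'w}{n},\qquad \bP(w)=\frac{ww'}{w'w}-\frac1n\bI_n .
\]
The matrix $\bP=\bP(w)$ has one eigenvalue $1-1/n$ and $n-1$ eigenvalues $-1/n$. Therefore
\[
\tr(\bP)=0,\qquad \|\bP\|^2=1-\tfrac1n,\qquad \tr(\bP^3)=\kappa:=\left(1-\tfrac1n\right)\left(1-\tfrac2n\right).
\]
If $w\sim N_n(\mathbf{0},\bI_n)$, its length and direction are independent. Thus $s(w)$, which has mean $1$ and variance $2/n$, is independent of $\bP$. Rotation invariance makes $\E\bP$ and $\E\bP^2$ multiples of $\bI_n$, and taking traces gives
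\begin{equation}\label{means}
\E\bP=\mathbf{0},\qquad \E\bP^2=c\,\bI_n\quad\text{with }0\le c\le1/n .
\end{equation}

\begin{lemma}\label{quad}
For $w\sim N_n(\mathbf{0},\bI_n)$ and a fixed matrix $\bM$, $\E[\tr(\bP\bM)]^2\le2\|\bM\|^2/n^2$.
\end{lemma}

\begin{proof}
Projecting $\bM$ onto the symmetric matrices of trace zero preserves $\tr(\bP\bM)$ and does not increase $\|\bM\|$. For such a matrix, $w'\bM w=(w'w)\tr(\bP\bM)$, with independent factors. Now use $\E(w'\bM w)^2=2\|\bM\|^2$ and $\E(w'w)^2\ge n^2$.
\end{proof}

\begin{lemma}\label{hermite}
Let $x,y\sim N_n(\mathbf{0},\bI_n)$ be jointly normal with $\E(xy')=r\bI_n$. If a matrix-valued function $\bF$ is even, $\E\|\bF(x)\|^2<\infty$ and $\E\bF(x)=\mathbf{0}$, then
\[
\E\langle\bF(x),\bF(y)\rangle\le r^2\,\E\|\bF(x)\|^2 .
\]
\end{lemma}

\begin{proof}
The Hermite polynomials $h_\nu$, defined for multi-indices $\nu$ by $e^{a'x-a'a/2}=\sum_\nu a^\nu h_\nu(x)/\sqrt{\nu!}$, form an orthonormal basis of $L^2(N_n(\mathbf{0},\bI_n))$ (Janson 1997). Comparing coefficients in $\E[e^{a'x-a'a/2}e^{b'y-b'b/2}]=e^{ra'b}$ shows that $\E[h_\nu(x)h_\eta(y)]$ is $r^{|\nu|}$ for $\nu=\eta$ and zero otherwise. Since $\bF$ is even with mean zero, its expansion $\sum_\nu\mathbf{C}_\nu h_\nu$ contains only even degrees $|\nu|\ge2$. Hence $\E\langle\bF(x),\bF(y)\rangle=\sum_\nu r^{|\nu|}\|\mathbf{C}_\nu\|^2\le r^2\sum_\nu\|\mathbf{C}_\nu\|^2$.
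\end{proof}

\noindent\textbf{Step 1: The coupling.}
Rescaling the variables does not change $\bR$, so we take $\boldsymbol{\Sigma}=\brho$. Write $\brho=\boldsymbol{\Gamma}\boldsymbol{\Lambda}\boldsymbol{\Gamma}'$, with $\boldsymbol{\Gamma}$ orthogonal and $\boldsymbol{\Lambda}={\rm diag}(\lambda_1,\dots,\lambda_p)$. Let $\mathbf{W}$ have independent $N_n(\mathbf{0},\bI_n)$ columns $w_1,\dots,w_p$, and let $x_1,\dots,x_p$ be the columns of $\mathbf{Y}=\mathbf{W}\boldsymbol{\Lambda}^{1/2}\boldsymbol{\Gamma}'$. The rows of $\mathbf{Y}$ are independent $N_p(\mathbf{0},\brho)$ vectors. We may therefore take $n\mathbf{S}=\mathbf{Y}'\mathbf{Y}$, and we have $\E(x_ix_j')=\rho_{ij}\bI_n$. Set
\[
\bA=\sum_{j=1}^p\bP(x_j),\qquad \bB=\sum_{j=1}^p\lambda_j\bP_j,\qquad\text{where }\bP_j=\bP(w_j).
\]
If $\mathbf{U}$ has columns $x_j/(x_j'x_j)^{1/2}$, then $\bR=\mathbf{U}'\mathbf{U}$ and $\bA=\mathbf{U}\mathbf{U}'-(p/n)\bI_n$. Since $\tr[(\mathbf{U}\mathbf{U}')^k]=\tr(\bR^k)$ for $k\ge1$ and $\tr(\bR)=p$, the binomial formula gives
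\begin{equation}\label{dual}
\|\bA\|^2=\tr(\bR^2)-p^2/n,\qquad \tr(\bA^3)=\widehat t_3(n).
\end{equation}

We have $\sum_jx_jx_j'=\mathbf{Y}\mathbf{Y}'=\sum_j\lambda_jw_jw_j'$. Taking trace-free parts and dividing by $n$ gives $\sum_js(x_j)\bP(x_j)=\sum_j\lambda_js(w_j)\bP_j$. With $\bF=(s-1)\bP$, this reads
\[
\bDelta:=\bA-\bB=\sum_{j}\lambda_j\bF(w_j)-\sum_{j}\bF(x_j).
\]
The function $\bF$ is even, and the independence of $s$ and $\bP$ gives $\E\bF=\mathbf{0}$ and $\E\|\bF\|^2\le2/n$. The first sum has independent terms, so its expected squared norm is at most $(2/n)\sum_j\lambda_j^2=2t_2/n$. By Lemma~\ref{hermite}, that of the second is at most $(2/n)\sum_{i,j}\rho_{ij}^2=2t_2/n$. Thus
\begin{equation}\label{close}
\E\|\bDelta\|^2\le8t_2/n .
\end{equation}

\noindent\textbf{Step 2: The size of $\bB$.}
We claim that
\begin{equation}\label{moments}
\E\|\bB\|^2\le t_2,\qquad \E\|\bB^2\|^2\le t_4+3t_2^2/n .
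\end{equation}
The first bound holds because the $\bP_j$ are independent, have mean zero and have norm at most one. For the second, expand $\|\bB^2\|^2=\tr(\bB^4)$. A term in which some index occurs exactly once has mean zero. The terms with four equal indices total at most $t_4$. The others follow the patterns $iijj$, $ijji$ and $ijij$ with $i\ne j$. In each pattern the trace is at most $\|\bP_i\bP_j\|^2=\tr(\bP_i^2\bP_j^2)$, whose mean is $nc^2\le1/n$ by \eqref{means}. This proves \eqref{moments}.

\medskip
\noindent\textbf{Step 3: The third trace of $\bB$.}
The terms of $\tr(\bB^3)$ with three equal indices add up to $\kappa t_3$. So
\[
\tr(\bB^3)-\kappa t_3=\sum_{(i,j,k)\text{ not all equal}}\lambda_i\lambda_j\lambda_k\tr(\bP_i\bP_j\bP_k).
\]
Each term on the right vanishes when averaged over any one of the vectors it involves. If the index occurs once, this is because $\E\bP=\mathbf{0}$. If it occurs twice, it is because $\E\bP^2=c\,\bI_n$ and the remaining factor has trace zero. Terms with different index sets $\{i,j,k\}$ are therefore orthogonal.

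Each index set, whether it has two elements or three, comes from exactly six triples. Each triple also has an index that occurs once. Conditioning on the other indices and applying Lemma~\ref{quad} gives $\E[\tr(\bP_i\bP_j\bP_k)]^2\le2/n^2$. By the Cauchy--Schwarz inequality within each group of six,
\begin{equation}\label{third}
\E\left[\tr(\bB^3)-\kappa t_3\right]^2\le6\cdot\frac{2}{n^2}\sum_{i,j,k}\lambda_i^2\lambda_j^2\lambda_k^2=\frac{12\,t_2^3}{n^2}.
\end{equation}

\noindent\textbf{Step 4: Return to $\bA$.}
Expand $\tr[(\bB+\bDelta)^3]$, and apply Markov's inequality to \eqref{close} and \eqref{moments}. This gives
\begin{align*}
\left|\tr(\bA^3)-\tr(\bB^3)\right|
&\le3\|\bB^2\|\,\|\bDelta\|+3\|\bB\|\,\|\bDelta\|^2+\|\bDelta\|^3\\
&=O_p\left(\sqrt{\frac{t_2t_4}{n}}+\frac{t_2^{3/2}}{n}\right).
\end{align*}
By \eqref{third} and $|1-\kappa|\,t_3\le3t_2^{3/2}/n$, we also have $\tr(\bB^3)=t_3+O_p(t_2^{3/2}/n)$. All the constants are absolute, so \eqref{dual} yields \eqref{rate}, and Theorem~\ref{main} is proved.\ \rule{0.5em}{0.5em}

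\section*{Appendix B}

This appendix is not needed for Theorem~\ref{main}. It shows that the coupling also handles the other trace in the chart. We have
\[
\|\bB\|^2=\left(1-\tfrac1n\right)t_2+2\sum_{i<j}\lambda_i\lambda_j\tr(\bP_i\bP_j).
\]
The summands are orthogonal as in Step 3, so Lemma~\ref{quad} bounds the second moment of the last term by $4t_2^2/n^2$. By \eqref{close} and \eqref{moments},
\[
\left|\|\bA\|^2-\|\bB\|^2\right|\le2\|\bB\|\,\|\bDelta\|+\|\bDelta\|^2=O_p(t_2/\sqrt n).
\]
Hence, by \eqref{dual},
\[
\frac{\tr(\bR^2)-p^2/n}{t_2}=1+O_p(n^{-1/2})
\]
uniformly in $p$ and $\brho$. Jiang and Li (2021, Theorem 3) proved that this ratio tends to one, with $p(p-1)$ in place of $p^2$, when $p=o(n\sqrt{t_2})$ and $p$ grows at most polynomially in $n$. The two ratios differ by $p/(nt_2)\le1/n$, so their conclusion requires only $n\to\infty$.

\end{document}
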